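# Cutting a few vertices with one round of edge sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected graph on $n$ vertices with nonnegative edge costs, we seek a cheapest cut that has exactly $k$ vertices on one side. Feige, Krauthgamer and Nissim showed that for every fixed $\epsilon>0$, a randomized polynomial time algorithm approximates this problem, with high probability, within ratio $1+\epsilon k/\ln n$.

We give a simpler proof of their theorem. We replace the sequence of random contractions by one independent coin toss per edge. The analysis then rests on the fact that a graph on $k$ vertices has fewer than $k$ bridges.

## 1 Introduction

Let $G(V,E)$ be an undirected graph with $n$ vertices and $m$ edges, in which edge $e$ has cost $c(e)\ge 0$. For $S\subseteq V$, write $d(S)$ for the cost of the cut $(S,V\setminus S)$, that is, the total cost of the edges that leave $S$. If $|S|=k$ we speak of a $(k,n-k)$ *cut*. The *minimum $(k,n-k)$ cut problem* asks, given $G$ and $1\le k\le n-1$, for a set $S$ that attains
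$$b_k=\min\{d(S): |S|=k\}.$$
The problem contains minimum bisection and is therefore NP-hard [GJS76]. Our interest is in approximating it when $k$ is small.

**Related work.** Theorem 1 below is due to Feige, Krauthgamer and Nissim [FKN03], and theirs is the only earlier proof that we know of. They contract random edges one at a time, as Karger and Stein [KS96] do. After every contraction they solve a knapsack problem on the clusters formed so far. Their analysis follows this process up to the random time at which little cost remains inside the optimal set. It sorts the contractions into three types, and bounds the probability of each step conditioned on its not being of the irrelevant type.

Polylogarithmic ratios, which are preferable for large $k$, were obtained by Feige and Krauthgamer [FK00] and, for bisection, by Räcke [Räc08]. For unit costs, $b_k$ can be computed exactly in time $2^{O(b_k)}n^{O(1)}$ [AKW26].

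**Our results.** In Section 2 we give a short, self-contained proof of the following theorem.

**Theorem 1 ([FKN03])** *Fix $\epsilon>0$. Given a graph with nonnegative edge costs and $1\le k\le n-1$, a randomized polynomial time algorithm returns a $(k,n-k)$ cut that, with high probability, costs at most $(1+\epsilon k/\ln n)\,b_k$.*

As noted in [FKN03], this yields a randomized polynomial time approximation scheme when $k=O(\log n)$, and the ratio $O(k/\log n)$ when $k=\Omega(\log n)$. Section 3 shows that our proof also covers the two extensions given there, to $s$–$t$ cuts and to polynomially bounded integer vertex weights.

**Techniques.** We keep each edge independently, with odds $c(e):\tau$, and solve a single knapsack problem on the connected components of the sample. With these odds, the expected cost of the edges left between components is *exactly* $\tau$ times the expected number of bridges in the sample. We apply this identity inside the optimal set, where there are fewer than $k$ bridges. The coins on the edges that leave the set are independent of those inside it. Hence there is no evolving graph, no stopping time and no conditioning. In exchange, we have to guess $b_k$ within a factor of 2.

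The ingredients are known. The knapsack step is taken from [FKN03]. Bounding the number of edges between the components of a random subgraph is a special case of the sampling lemma of Karger, Klein and Tarjan [KKT95]. Proving such a bound by counting bridges is an instance of backwards analysis, as in Chan [Cha98] and Gärtner and Welzl [GW01]. Feng, Fu and Guo [FFG26, Section 7.3] use the bridge argument with edge-dependent probabilities. It is also standard to view random contraction as independent sampling (see e.g. [GLL20]), and to combine components after a random separation of the vertices [CCC06, GLL18]. Our contribution is the observation that the bridge count, confined to the optimal set, can replace the whole analysis of the contraction process.

## 2 The algorithm

We first discard loops and edges of cost zero, and merge parallel edges by adding their costs. This does not change the cost of any cut, and now $m<n^2$ and all costs are positive. Our algorithm consists of independent runs of the procedure in Figure 1.

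> **Algorithm** SAMPLE.
>
> **Input:** The graph $G$, the number $k$, and a parameter $\tau\ge0$.
>
> 1. Keep each edge $e$ independently with probability $\dfrac{c(e)}{c(e)+\tau}$. Let $H$ be the graph on $V$ formed by the kept edges, and call its connected components *clusters*.
> 2. Among all collections of clusters with exactly $k$ vertices in total, find one that minimizes $\sum_C d(C)$. Output its union (or nothing, if there is no such collection).

Figure 1: One round of sampling, followed by one knapsack problem

An edge that leaves a union of clusters must leave one of them. Thus the cut that is output costs at most the minimum found in step 2.

**Lemma 2** *Algorithm* SAMPLE *runs in polynomial time.*

**Proof:** List the clusters as $C_1,C_2,\ldots$, and let $T(i,s)$ be the least value of $\sum_C d(C)$ over the subcollections of $C_1,\ldots,C_i$ of total size $s$, or $\infty$ if there are none. Then $T(0,0)=0$ and
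$$T(i,s)=\min\{T(i-1,s),\ T(i-1,s-|C_i|)+d(C_i)\}.$$
Step 2 is carried out by filling in this table for $s\le k$ and tracing back. $\square$

The next lemma is the entire probabilistic analysis of a run.

**Lemma 3** *Let $\tau>0$ and let $S$ be any set of $k$ vertices. With probability at least $\frac1k\exp(-d(S)/\tau)$, algorithm* SAMPLE *outputs a $(k,n-k)$ cut of cost at most $d(S)+2\tau k$.*

**Proof:** Let $H[S]$ be the subgraph of $H$ induced by $S$. Call an edge of $G$ inside $S$ *loose* if its endpoints lie in different components of $H[S]$, and let $X$ be the total cost of the loose edges.

For an edge $e$ inside $S$, let $q_e$ be the probability that the *other* kept edges inside $S$ fail to connect its endpoints. The edge $e$ is loose exactly when they fail and $e$ is not kept. It is a bridge of $H[S]$ exactly when they fail and $e$ is kept. Since the coin of $e$ is independent of the others,
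$$c(e)\cdot\Pr[e\text{ is loose}]\;=\;q_e\cdot\frac{c(e)\,\tau}{c(e)+\tau}\;=\;\tau\cdot\Pr[e\text{ is a bridge of }H[S]].$$
The bridges form a forest on $k$ vertices, so summing over $e$ gives $\mathbf E[X]\le\tau(k-1)$. By Markov's inequality, $X\le\tau k$ with probability at least $1/k$.

This event depends only on the coins inside $S$. Independently of it, no edge leaving $S$ is kept with probability
$$\prod_{e\text{ leaves }S}\frac1{1+c(e)/\tau}\;\ge\;\exp(-d(S)/\tau).$$
When both events occur, the components of $H[S]$ are clusters. They have $k$ vertices in total, and they satisfy $\sum_C d(C)=d(S)+2X\le d(S)+2\tau k$. Step 2 finds a collection that is at least as good. $\square$

It remains to choose $\tau$ and to repeat.

**Proof of Theorem 1:** Let $r=\lceil(2/\epsilon)\ln n\rceil$. Try as a guess $B$ the number $0$ and every number $j\cdot c(f)$ with $f\in E$ and $1\le j\le m$. For each guess, run SAMPLE $\lceil n^2\exp(2r)\rceil$ times with $\tau=B/r$. Return the cheapest cut found, or an arbitrary $(k,n-k)$ cut if none was found. Since $\exp(2r)=O(n^{4/\epsilon})$, this takes polynomial time.

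Let $S$ be an optimal set. If $b_k=0$, then $S$ is a union of components of $G$. The guess $B=0$ gives $H=G$, and so finds a cut of cost $0$.

Otherwise, let $f$ be a costliest edge leaving $S$, so that $c(f)\le b_k\le m\,c(f)$. The largest multiple $B$ of $c(f)$ not exceeding $b_k$ is one of the guesses, and $B\le b_k<2B$. By Lemma 3, each run with this guess has probability at least $\exp(-2r)/k$ of finding a cut of cost at most
$$b_k+\frac{2kB}{r}\;\le\;\Bigl(1+\frac{\epsilon k}{\ln n}\Bigr)b_k .$$
The probability that all these runs fail is at most $\exp(-n^2/k)\le\exp(-n)$. $\square$

**Remarks.** The running time above is $n^{4/\epsilon+O(1)}$, whereas that of [FKN03] is $n^{2/\epsilon+O(1)}$. Finer guesses remove the difference. Among the numbers $j\cdot c(f)/n$ with $1\le j\le mn$ there is one with $B\le b_k\le(1+1/n)B$. The factor $\exp(2r)$ can then be replaced by $\exp((1+1/n)r)=O(n^{2/\epsilon})$.

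If only fair coins are available, round each probability in step 1 to $n$ binary digits. Polynomially many coins are tossed, so this adds at most $n^{O(1)}2^{-n}$ to the failure probability.

## 3 Extensions

The argument of Section 2 never uses the optimality of $S$, and the collection of clusters that it exhibits has union exactly $S$. Consequently, step 2 may impose any constraint that $S$ satisfies, provided that it can still be carried out in polynomial time. With high probability, the resulting cut costs at most $(1+\epsilon|S|/\ln n)\,d(S)$.

**$s$–$t$ cuts.** Suppose that the set of $k$ vertices must contain $s$ and avoid $t$. We abandon any run in which $s$ and $t$ share a cluster. In the other runs, step 2 takes the cluster of $s$, excludes the cluster of $t$, and solves the knapsack problem on the rest. Choosing $S$ to be optimal for this variant gives the ratio $1+\epsilon k/\ln n$.

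**Vertex weights.** Suppose that the vertices have nonnegative integer weights bounded by a polynomial in $n$. We seek a set of weight exactly $w$, where $w$ is positive and less than the total weight, and we assume that such a set exists. We index the table of Lemma 2 by weight instead of size, which keeps it polynomial. The algorithm then finds, with high probability, a set of weight $w$ whose cut costs at most
$$\min\bigl\{(1+\epsilon|S|/\ln n)\,d(S)\;:\;S\text{ has weight }w\bigr\}.$$
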